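# The Generalized Trust-Region Subproblem with Linear Inequality Constraints: Mirror Symmetry and the Limits of Convex Quadratic Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of a quadratic function over one quadratic and $m$ linear inequalities, under the usual definiteness assumption. We ask when a single convex relaxation is exact for every linear term of the objective, allowing any finite number of auxiliary variables and real-analytic convex constraints. If neither Hessian has exactly one negative eigenvalue, exactness forces a symmetry: each simple null direction of the matrix pencil at a positive endpoint of its semidefinite interval defines a reflection, and every linear constraint that properly cuts the quadric must have its mirror image among the constraints. For linearly independent constraints, under a transversality and inertia assumption, we obtain a complete characterization. An exact relaxation of this kind exists if and only if the symmetry holds on every face. This is also equivalent to the S-lemma over the polyhedron, and to exactness for all linear terms of the semidefinite relaxation with products of linear constraints. In that case at most $2m$ convex quadratic constraints suffice, with no auxiliary variable except the epigraph variable.

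**Keywords:** generalized trust-region subproblem; convex quadratic relaxation; S-lemma; strong duality; SDO-relaxation

## 1. Introduction

We study the problem

$$
\begin{aligned}
p^*(a):=\inf\ \ & q_1(x):=x^TAx+2a^Tx\\
& q_2(x):=x^TBx+2b^Tx+\beta\le 0,\\
& \ell_i(x):=d_i-c_i^Tx\ge 0,\quad i=1,\dots,m,
\end{aligned}\tag{1}
$$

where $A,B$ are symmetric $n\times n$ matrices, possibly indefinite, and $c_i\neq0$. All data except $a$ are fixed. We call a relaxation *universally exact* if its optimal value is $p^*(a)$ for every $a\in\mathbb R^n$.

Without linear constraints, (1) is the generalized trust-region subproblem (GTRS) [1]. If $A+\lambda B\succ0$ for some $\lambda\geq 0$, the GTRS has a universally exact convex quadratic relaxation (CQR) with two quadratic constraints [2,3]. Linear constraints can destroy this property. For the ball, successively weaker sufficient conditions for exactness were given by Jeyakumar and Li [4], Hsia and Sheu [5], and Ho-Nguyen and Kılınç-Karzan [6]; see also [7]. Almaadeed, Taati, Salahi and Hamdi [8] extended the CQR and these conditions to (1). They asked for necessary and sufficient conditions, and for equally simple relaxations that are exact more often.

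The available necessary and sufficient conditions concern one prescribed relaxation, usually the standard semidefinite optimization (SDO) relaxation [9,10]. They do not say whether a different CQR could succeed where it fails. For the stronger copositive relaxation, Bomze, Jeyakumar and Li [11] gave sufficient conditions. For a ball with one cut, or with cuts that do not intersect in it, exact relaxations are known that combine semidefinite and second-order cone constraints [12,13].

This paper addresses both questions of [8] for universal exactness. Our contributions are the following.

(i) For an arbitrary polyhedron, and Hessians that do not have exactly one negative eigenvalue, we give an obstruction that applies to all smooth convex relaxations at once. It says that constraints which properly cut the quadric must be matched by their mirror images (Theorem 1).

(ii) For linearly independent constraints that have this symmetry on every face, and under an inertia condition on $B$, we construct a universally exact CQR with at most $2m$ quadratic constraints (Theorem 2). It solves instances on which the CQR of [8] has a gap.

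(iii) Under Assumptions 1 and 3 below, we prove that this construction cannot be improved. If it does not apply, then no smooth convex relaxation is universally exact, and the semi-Lagrangian dual, which keeps the linear constraints, has a gap for some $a$ (Theorem 3).

The obstruction comes from local nonglobal minimizers, first studied by Martínez [14]. When the symmetry fails, such minimizers become optimal for (1), and a dimension count shows that infinitely many of them tie with one and the same boundary point. In a smooth convex relaxation, however, each point lies in only finitely many exposed faces. Counting faces is a familiar way to bound extended formulations [15]; here we count the faces through a single point.

Section 2 presents the obstruction and the construction. Section 3 combines them into the characterization. The longer proofs are in Appendix A.

**Notation 1.** We write $q(x)=x^TAx$, $H(\lambda)=A+\lambda B$, and

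$$
I=\{\lambda\ge0: H(\lambda)\succeq0\},\qquad P=\{x:\ell_i(x)\ge0\ \forall i\},\qquad \Omega=\{x\in P:q_2(x)\le0\}.
$$

For $J\subseteq\{1,\dots,m\}$, put

$$
F_J=\{x\in P:\ell_i(x)=0\ \forall i\notin J\},\qquad L_J=\{v:c_i^Tv=0\ \forall i\notin J\},
$$

and $L=L_\emptyset$. Constants count as affine functions.

## 2. Smooth Convex Relaxations and Mirror Symmetry

**Assumption 1.** $\Omega\ne\emptyset$, and $H(\hat\lambda)\succ0$ for some $\hat\lambda\ge0$.

On $\Omega$ we have $q_1\ge q_1+\hat\lambda q_2$. Hence the sublevel sets of $q_1$ on $\Omega$ are bounded, uniformly for bounded $a$, and $p^*(a)$ is attained.

**Assumption 2.** Neither $A$ nor $B$ has exactly one negative eigenvalue, counted with multiplicity.

**Definition 1.** A *smooth convex relaxation* of (1) is a problem

$$
\inf\{t+2a^Tx:(x,t,u)\in K\},\qquad K=\{w\in D:g_1(w)\le0,\dots,g_r(w)\le0\},\tag{2}
$$

where $D$ is open and convex, and the $g_k$ are convex and real analytic on $D$. The set $K$ must not depend on $a$, and for each $x\in\Omega$ it must contain a point $(x,q(x),u)$, called a *lift* of $x$.

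The number $r$ and the dimension of $u$ are arbitrary. The definition includes linear equations and convex quadratic, convex polynomial and log-sum-exp constraints. It does not include general conic constraints, which are nonsmooth. In particular, it includes the CQR of [8]:

$$
\inf\{t+2a^Tx:\ x\in P,\ \ q(x)+\lambda q_2(x)\le t\ \text{ for each finite endpoint }\lambda\text{ of }I\},\tag{3}
$$

with $q_2(x)\le0$ added when $B\succeq0$.

**Definition 2.** The *S-lemma holds over $P$* if for every $a$ there is $\lambda\ge0$ such that $q_1+\lambda q_2\ge p^*(a)$ on $P$.

This is strong duality, with attainment, for the semi-Lagrangian dual $\sup_{\lambda\ge0}\inf_{x\in P}\{q_1(x)+\lambda q_2(x)\}$.

**Lemma 1.** *Let $K$ be as in (2) and let $\bar w\in K$. As $f$ ranges over the affine functions that are nonnegative on $K$ and vanish at $\bar w$, only finitely many sets $\{w\in K:f(w)=0\}$ occur.*

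**Proof.** See Appendix A.1. ∎

Next, define

$$
Y=\{y:q_2(y)=0,\ \nabla q_2(y)\ne0,\ \ell_i(y)>0\ \forall i\}.
$$

For $y\in Y$, let $T_y=\nabla q_2(y)^\perp$ and

$$
f_{y,\lambda}(x)=(x-y)^TH(\lambda)(x-y)-\lambda q_2(x),\qquad
\Lambda(y)=\{\lambda\in\mathbb R:f_{y,\lambda}\ge0\text{ on }\Omega\}.
$$

The function $f_{y,\lambda}$ is $q$ plus an affine function. It vanishes at $y$ and has gradient $-\lambda\nabla q_2(y)$ there. Thus $\lambda\in\Lambda(y)$ means that $y$ solves (1) for the corresponding linear term. The set $\Lambda(y)$ is a closed interval containing $I$.

**Lemma 2.** *Let Assumption 1 hold, and let $y\in Y$ and $\lambda\in\Lambda(y)$.*

1. *If $\lambda\notin I$, then $\lambda>0$, $H(\lambda)$ is positive definite on $T_y$, and $y$ is the only zero of $f_{y,\lambda}$ in $Y$.*
2. *If $\lambda>0$, $H(\lambda)$ is positive definite on $T_y$, and $y$ is the only zero of $f_{y,\lambda}$ in $\Omega$, then $\lambda$ is an interior point of $\Lambda(y)$.*

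**Proof.** See Appendix A.2. The first two assertions of Item 1 are known [16]; we include a short proof. ∎

For a vector $z$ with $z^TBz\ne0$, define the *reflection*

$$
R_z(x)=x-2\,\frac{z^T(Bx+b)}{z^TBz}\,z.\tag{4}
$$

It is an affine involution that preserves $q_2$. By Assumption 1, it is defined whenever $z\neq 0$ and $z^TH(\lambda)z=0$ for some $\lambda$.

**Definition 3.** Constraint $j$ *properly cuts the quadric* if the restriction of $q_2$ to the hyperplane $\ell_j=0$ has two properties:

- it is not a product of two affine functions;
- it has a zero with nonzero gradient at which all other linear constraints are strict.

For a ball in dimension $n\ge3$, this means that the hyperplane meets the open ball and meets the sphere somewhere the other constraints are strict.

**Theorem 1.** *Let Assumption 1 hold. Let $\lambda^*>0$ be such that $H(\lambda^*)\succeq0$ has a one-dimensional null space $\mathbb Rz$. Suppose that one of the following holds:*

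1. *The S-lemma holds over $P$.*
2. *Assumption 2 holds, and some smooth convex relaxation is universally exact.*

*Then, for every constraint $j$ that properly cuts the quadric, there are an index $i$ and a number $\kappa>0$ such that $\ell_j\circ R_z=\kappa\ell_i$.*

**Proof.** See Appendix A.3. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\lambda^*$ and $z$ be as in Theorem 1. Suppose that constraint $j$ properly cuts the quadric, that $c_j^Tz\ne0$, and that no other $c_i$ lies in $\operatorname{span}\{c_j,Bz\}$. Then every smooth convex relaxation has a gap for a nonempty open set of vectors $a$.*

**Proof.** The gradient of $\ell_j\circ R_z$ lies in $\operatorname{span}\{c_j,Bz\}$, so universal exactness would give $\ell_j\circ R_z=\kappa\ell_j$ with $\kappa>0$. The linear part of $R_z$ sends $z$ to $-z$, which forces $\kappa=-1$. Hence there is a gap for some $a$. The gap persists nearby, because $p^*$ is continuous and the value of (2) is upper semicontinuous in $a$. ∎

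**Example 1.** Assumption 2 cannot simply be omitted. Let $A$ be the $3\times3$ identity, $q_2=1-x_1^2+x_2^2+x_3^2$ and $\ell_1=x_1-2$. Here $\lambda^*=1$, the reflection changes the sign of $x_1$, and the constraint properly cuts the quadric. Its mirror image is absent. Nevertheless, (1) is itself a smooth convex problem once $q_2\le0$ is replaced by $\sqrt{1+x_2^2+x_3^2}\le x_1$.

We now turn to the converse, which requires the symmetry on all faces.

**Condition 1.** Whenever $J\ne\emptyset$, $\lambda>0$, and the restriction of the form $H(\lambda)$ to $L_J$ is positive semidefinite with one-dimensional null space $\mathbb Rz$, we have $R_z(F_J)=F_J$.

Call a function *admissible* if it is convex and has the form

$$
g=q+\lambda q_2-\sum_{i<j}\gamma_{ij}\ell_i\ell_j,\qquad \lambda\ge0,\quad\gamma_{ij}\ge0.\tag{5}
$$

Such a function satisfies $g\le q$ on $\Omega$. Each finite family $\mathcal G$ of admissible functions therefore gives a CQR

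$$
\inf\{t+2a^Tx:\ x\in P,\ \ g(x)\le t\ \ \forall g\in\mathcal G\},\tag{6}
$$

again with $q_2(x)\le0$ added when $B\succeq0$.

**Theorem 2.** *Let Assumption 1 and Condition 1 hold, and let $c_1,\dots,c_m$ be linearly independent, with $m\ge1$. Suppose that either $B\succeq0$ or $B$ is not positive semidefinite on $L$. Then some CQR of the form (6), with at most $2m$ quadratic constraints, is universally exact.*

**Proof.** See Appendix A.4. ∎

**Example 2.** Let

$$
q=-3x_1^2+x_2^2-2x_3^2-2x_4^2,\quad q_2=\|x\|^2-1,\quad \ell_1=x_2-x_1,\quad\ell_2=x_2+x_1.
$$

The null space of $H(3)$ is the $x_1$-axis, and both of its directions violate a linear constraint. For $a=0$, the CQR (3) has value $-3$, whereas $p^*(0)=-2$. The reflection exchanges $\ell_1$ and $\ell_2$, and Condition 1 holds. The construction in Theorem 2 gives

$$
q+3q_2=4x_2^2+x_3^2+x_4^2-3,\qquad q+2q_2-\ell_1\ell_2=2x_2^2-2.
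$$

With these two functions, (6) is exact for every $a$.

Now replace $\ell_1$ by $(1+\epsilon)x_2-x_1$, with any $\epsilon>0$. By Theorem 1, no smooth convex relaxation of any size is universally exact.

## 3. Necessary and Sufficient Conditions for Strong Duality and Exact SDO-Relaxation

The SDO-relaxation of (1), strengthened by products of the linear constraints, is

$$
\begin{aligned}
\inf\ \ &\operatorname{tr}(AX)+2a^Tx\\
&\operatorname{tr}(BX)+2b^Tx+\beta\le0,\qquad x\in P,\qquad X\succeq xx^T,\\
&d_id_j-d_ic_j^Tx-d_jc_i^Tx+c_i^TXc_j\ge0,\qquad i<j.
\end{aligned}\tag{7}
$$

**Assumption 3.**

- The vectors $c_1,\dots,c_m$ are linearly independent, and $m\geq1$.
- The restriction of $q_2$ to the affine space $F_\emptyset$ takes both signs and is not a product of two affine functions.
- Each of $A$ and $B$ either is positive semidefinite or has at least two negative eigenvalues on $L$.

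For a ball, the second item says that $n\ge m+2$ and that the hyperplanes have a common point in the open ball. The third holds for every matrix with at least $m+2$ negative eigenvalues.

**Theorem 3.** *Under Assumptions 1 and 3, the following statements are equivalent:*

1. *Some smooth convex relaxation is universally exact.*
2. *The S-lemma holds over $P$.*
3. *The SDO-relaxation (7) is universally exact.*
4. *Some CQR (6) with at most $2m$ quadratic constraints is universally exact.*
5. *Condition 1 holds.*

**Proof.** Theorem 2 gives 5 ⇒ 4, and 4 ⇒ 1 is immediate.

For 4 ⇒ 3, let $(x,X)$ be feasible for (7) and let $g$ be admissible. Since $g$ is convex, replacing $xx^T$ by $X$ does not decrease $g(x)$. By (5) and the constraints of (7), the resulting number is at most $\operatorname{tr}(AX)$. Likewise, $q_2(x)\le0$ if $B\succeq0$. Thus $(x,\operatorname{tr}(AX))$ is feasible for (6).

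Next, statement 2 is equivalent to the following property:

(M) For every $a$ and every finitely supported random vector $\xi\in P$ with $\mathbb E\,q_2(\xi)\le0$, we have $\mathbb E\,q_1(\xi)\ge p^*(a)$.

Statement 2 gives (M) by taking expectations. Conversely, (M) says that the convex hull of $(q_1,q_2)(P)$ misses $(-\infty,p^*(a))\times(-\infty,0]$. Separation gives a nonzero pair $(\alpha,\lambda)\ge0$ with $\alpha q_1+\lambda q_2\ge\alpha p^*(a)$ on $P$. Since $q_2$ is negative somewhere on $P$, we have $\alpha>0$, which gives statement 2. For $\xi$ as in (M), the pair $(\mathbb E\xi,\mathbb E\xi\xi^T)$ is feasible for (7). This proves 3 ⇒ 2.

It remains to show that each of 1 and 2 implies 5. Fix $J\neq\emptyset$ and restrict (1) to the affine hull of $F_J$. In affine coordinates this is again a problem of the form (1), since the affine terms acquired by $q$ can be absorbed into $a$ and $t$. Let $p_J^*(a)$ be its optimal value. Boundedness of the sublevel sets gives

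$$
\min_{x\in\Omega}\Big\{q_1(x)+N\sum_{i\notin J}\ell_i(x)\Big\}\longrightarrow p_J^*(a)\qquad(N\to\infty).\tag{8}
$$

The added term is affine and vanishes on the face. Hence (8) shows that (M) passes to the face, and so does statement 2. It also shows that a universally exact relaxation (2), with the equations $\ell_i(x)=0$ for $i\notin J$ added, is universally exact for the face.

The restricted problem satisfies Assumptions 1 and 2. Since $q_2$ changes sign on $F_\emptyset$, it has a zero there at which its gradient is not orthogonal to $L$. By the implicit function theorem, there are nearby zeros with any prescribed small values of $\ell_1,\dots,\ell_m$. Moreover, $q_2$ does not factor on any affine space containing $F_\emptyset$. Every constraint $j\in J$ therefore properly cuts the quadric of the restricted problem.

For $\lambda$ and $z$ as in Condition 1, Theorem 1 now shows that every $\ell_j\circ R_z$, $j\in J$, is nonnegative on $F_J$. As $R_z$ is an involution, $R_z(F_J)=F_J$. ∎

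**Corollary 2.** *Let $m=1$, and let Assumptions 1 and 3 hold. Some smooth convex relaxation is universally exact if and only if, for each positive finite endpoint $\lambda$ of $I$, there is a nonzero $z\in\operatorname{Null}H(\lambda)$ with $c_1^Tz=0$. In that case the CQR (3) is already universally exact.*

**Proof.** By Theorem 3, universal exactness implies Condition 1. If the stated vector did not exist, Lemma A1 would produce two distinct constraints, which is impossible. Conversely, if these vectors exist, the construction in Appendix A.4 stops at its first step and gives (3); this direction is also contained in [8]. ∎

For a ball and $A\not\succeq0$, this is the rank condition of [5]. Thus, for one cut and under the stated assumptions, no other smooth convex relaxation can weaken that condition. The exact relaxation of [12] avoids the obstruction through its conic constraints.

**Remark 1.** The statements of Theorem 3 can be checked without enumerating all faces. The construction in Appendix A.4 visits at most $2m$ faces and uses Condition 1 only through the conclusion of Lemma A1. On each face, that conclusion is tested by one generalized eigenvalue computation and linear algebra. If every test succeeds, we obtain a universally exact CQR. If one fails, all five statements are false.

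## 4. Conclusions

Under Assumptions 1 and 3, we determined exactly when (1) has a smooth convex relaxation that is exact for all linear terms. The criterion is mirror symmetry of the faces. When it holds, $2m$ convex quadratic constraints suffice. When it fails, neither auxiliary variables, nor further analytic convex constraints, nor the semi-Lagrangian dual removes the gap for all linear terms.

For general polyhedra we proved only the necessary condition of Theorem 1. We also did not settle whether, for fixed $A$ and $B$ and an arbitrary polyhedron, a universally exact relaxation always exists once nonsmooth second-order cone or semidefinite constraints are allowed.

## Appendix A

### Appendix A.1. Proof of Lemma 1

Work in the affine hull $V$ of $K$, in which $K$ has nonempty interior. If some $g_k$ vanishes identically on $K$, then by analyticity it vanishes on the connected set $V\cap D$, and we discard it. Each remaining $g_k$ is negative at some point of $K$, so all of them are negative at the average of these points. Thus the Slater condition holds in $V$.

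For each remaining constraint that is active at $\bar w$, put $f_k(w)=-\nabla g_k(\bar w)^T(w-\bar w)$. By convexity, $f_k\ge0$ on $K$. Any $f$ as in the statement is minimized over $K$ at $\bar w$, so the KKT conditions give $f=\sum_k\mu_kf_k$ on $V$ with $\mu_k\ge0$. The zero set of $f$ in $K$ is therefore determined by $\{k:\mu_k>0\}$. ∎

### Appendix A.2. Proof of Lemma 2

(1) If $\nabla q_2(y)^Tv<0$, then $y+sv\in\Omega$ for small $s>0$, and

$$
0\le f_{y,\lambda}(y+sv)=-\lambda s\,\nabla q_2(y)^Tv+s^2v^TAv.
$$

Hence $\lambda\ge0$. If $\lambda=0$, the form $A$ is nonnegative on an open half-space, so $A\succeq0$ and $\lambda\in I$. Thus $\lambda>0$.

Suppose that $0\ne v_0\in T_y$ and $v_0^TH(\lambda)v_0\le0$. Then $v_0^TBv_0\ne0$ by Assumption 1. For $v\notin T_y$ close to $v_0$, the number $s=-\nabla q_2(y)^Tv/(v^TBv)$ is small and nonzero, and $q_2(y+sv)=0$. Therefore

$$
0\le f_{y,\lambda}(y+sv)=s^2v^TH(\lambda)v.
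$$

By continuity, the form $H(\lambda)$ is nonnegative near $v_0$ and vanishes at $v_0$. A quadratic form with a local minimizer is positive semidefinite, which contradicts $\lambda\notin I$. So $H(\lambda)$ is positive definite on $T_y$.

Finally, let $x\in Y$ be another zero, and put $\delta=x-y$. Since $x$ minimizes $f_{y,\lambda}$ on $\Omega$, we have $\nabla f_{y,\lambda}(x)=-\lambda'\nabla q_2(x)$ for some $\lambda'$. Comparing Hessians, gradients and values at $x$ gives $f_{y,\lambda}=f_{x,\lambda'}$. Evaluating at $x$ and at $y$ gives

$$
\delta^TH(\lambda)\delta=\delta^TH(\lambda')\delta=0.
$$

Assumption 1 implies $\delta^TB\delta\ne0$, so $\lambda'=\lambda$. The identity $f_{y,\lambda}=f_{x,\lambda}$ then yields $H(\lambda)\delta=0$. Since $H(\lambda)$ is positive definite on $T_y$, we have $\mathbb R^n=T_y\oplus\mathbb R\delta$ and $H(\lambda)\succeq0$, a contradiction.

(2) Otherwise there are $\lambda_k\to\lambda$ and $x_k\in\Omega$ with $f_{y,\lambda_k}(x_k)<0$. The sequence $x_k$ is bounded by Assumption 1. Every limit point is a zero of $f_{y,\lambda}$, so $\delta_k:=x_k-y\to0$. For large $k$,

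$$
\delta_k^TH(\lambda_k)\delta_k<\lambda_kq_2(x_k)\le0.
$$

As $\lambda>0$, this gives $q_2(x_k)=O(\|\delta_k\|^2)$, and hence $\nabla q_2(y)^T\delta_k=O(\|\delta_k\|^2)$. A limit point $v$ of $\delta_k/\|\delta_k\|$ therefore lies in $T_y$ and satisfies $v^TH(\lambda)v\le0$, a contradiction. ∎

### Appendix A.3. Proof of Theorem 1

Fix a constraint $j$ that properly cuts the quadric, and write $R=R_z$. Then $Y$ is a nonempty manifold of dimension $n-1$. Also, $q_2$ is not a product of affine functions, so it vanishes identically on no hyperplane.

We first prove that $R(Y)\subseteq P$. Suppose instead that the relatively open set

$$
Y'=\{y\in Y:R(y)\notin P\}
$$

is nonempty.

*Step 1. For $y\in Y'$, the interval $\Lambda(y)$ extends beyond $I$.* Since $H(\lambda^*)\succeq0$ and $\lambda^*>0$, a zero of $f_{y,\lambda^*}$ in $\Omega$ must lie on the line $y+\mathbb Rz$ and satisfy $q_2=0$. The only candidates are $y$ and $R(y)$, and the latter is infeasible. Since $R(y)\ne y$, formula (4) shows that $z\notin T_y$, so $H(\lambda^*)$ is positive definite on $T_y$. By Lemma 2(2), $\lambda^*$ is interior to $\Lambda(y)$. On the other hand, $\lambda^*$ is the left endpoint of $I$ if $z^TBz>0$, and the right endpoint if $z^TBz<0$.

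*Step 2. Contradiction in case 1.* Choose $y\in Y'$ and $\lambda\in\Lambda(y)\setminus I$. The S-lemma gives $\mu\ge0$ such that $f_{y,\lambda}+\mu q_2\ge0$ on $P$. This function vanishes at the interior point $y$. The first- and second-order conditions give $\mu=\lambda$ and $H(\mu)\succeq0$, contrary to $\lambda\notin I$.

*Step 3. In case 2, each $y\in Y'$ ties with a point of a lower-dimensional set.* Let $Z$ be the union of $\{x\in P:q_2(x)=0\}\setminus Y$ and the faces of $P$ of dimension at most $n-2$. The first set is contained in finitely many hyperplane sections of the quadric, together with its singular points. The singular points, if any, form an affine space contained in the quadric. Since the quadric contains no hyperplane, $\dim Z\le n-2$.

Fix $y\in Y'$. The interval $\Lambda(y)$ has a finite endpoint $\lambda\notin I$ beyond $\lambda^*$:

- If $\lambda^*$ is the left endpoint of $I$, this follows from Lemma 2(1), which excludes nonpositive multipliers.
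- If $\lambda^*$ is the right endpoint, then $B$ has a negative eigenvalue, and hence at least two. So $B$ is negative on some vector of $T_y$, and Lemma 2(1) bounds $\Lambda(y)$ from above.

Both parts of Lemma 2 now show that $f=f_{y,\lambda}$ has a zero $x\in\Omega\setminus Y$.

Suppose that $x\notin Z$. Then $q_2(x)<0$, and $x$ lies in the interior of $P$ or in the relative interior of a facet. It is a local minimizer of $f$ on $P$, so $A$ is positive semidefinite on a hyperplane. By Assumption 2, $A\succeq0$. Then $f$ is convex, and $x$ minimizes it on all of $P$. So does the interior point $y$. This gives $0=\nabla f(y)=-\lambda\nabla q_2(y)$, contrary to $\lambda>0$. Hence $x\in Z$.

*Step 4. Contradiction in case 2.* By Step 3, the semialgebraic set

$$
\{(y,x)\in Y'\times(Z\cap\Omega):\ f_{y,\lambda}(x)=0\text{ for some }\lambda\in\Lambda(y)\setminus I\}
$$

projects onto $Y'$, so its dimension is at least $n-1$. A semialgebraic map with finite fibers preserves dimension [17, Section 2.8]. Since $\dim Z\le n-2$, the projection to $Z$ has an infinite fiber. Thus there are a single point $\bar x\in\Omega$, distinct points $y_1,y_2,\ldots\in Y'$, and multipliers $\lambda_k\in\Lambda(y_k)\setminus I$ such that $f_{y_k,\lambda_k}(\bar x)=0$.

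The minimum of $f_{y_k,\lambda_k}$ on $\Omega$ is zero, so

$$
f_{y_k,\lambda_k}(x)=q(x)+2a_k^Tx-p^*(a_k)
$$

for some $a_k$. By universal exactness, the affine functions $t+2a_k^Tx-p^*(a_k)$ are nonnegative on $K$. They all vanish at a fixed lift of $\bar x$. By Lemma 2(1), the $k$th function vanishes at a lift of $y_{k'}$ if and only if $k'=k$. Their zero sets are therefore pairwise distinct, which contradicts Lemma 1.

We have proved $R(Y)\subseteq P$ in both cases.

*Step 5. The mirror image of constraint $j$.* Let $W$ be a small piece of $\{q_2=\ell_j=0\}$ around the point in Definition 3. It is a manifold of dimension $n-2$, and $\ell_j$ changes sign on the quadric at each of its points. In particular, $W\subseteq\overline Y$, so $R(W)\subseteq P$.

No $w\in W$ has $R(w)$ in the interior of $P$. Otherwise, a nearby point $w'$ of the quadric with $\ell_j(w')<0$ would satisfy $R(w')\in Y$ and $R(R(w'))=w'\notin P$. Hence $\prod_i\ell_i\circ R$ vanishes on $W$, and one factor $\ell_i\circ R$ vanishes on a nonempty open subset of $W$.

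This subset affinely spans the hyperplane $\ell_j=0$. If it did not, it would be open in an affine space of dimension $n-2$. Then $q_2$ would vanish on that space and would factor on the hyperplane. Therefore $\ell_i\circ R$ is a nonzero multiple of $\ell_j$. The multiple is positive because $R(Y)\subseteq P$. Composing with $R$ completes the proof. ∎

### Appendix A.4. Proof of Theorem 2

We first describe the null space at an endpoint of $I$.

**Lemma A1.** *Let Assumption 1 and Condition 1 hold, with the $c_i$ linearly independent. Let $\lambda^*>0$ be a finite endpoint of $I$, and suppose that $E=\operatorname{Null}H(\lambda^*)$ satisfies $E\cap L=\{0\}$. After positive rescaling of the $\ell_i$, there is an equivalence relation $\sim$ on $\{1,\dots,m\}$, with some class of size at least two, such that:*

1. *$E$ is spanned by vectors $z_{ij}$, for distinct $i\sim j$. Translation by $z_{ij}$ raises $\ell_i$ by one, lowers $\ell_j$ by one, and fixes the other $\ell_k$.*
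2. *The following function is invariant under translations by $E$:*

$$
\tilde q_2=q_2+\sum_{i<j,\ i\sim j}(z_{ij}^TBz_{ij})\,\ell_i\ell_j.\tag{A1}
$$

**Proof.** Suppose that $E\cap L_J=\mathbb Rz$ with $z\ne0$. By Condition 1, $R_z$ permutes the facets of $F_J$. If $c_j^Tz\ne0$, then $\ell_j\circ R_z=\kappa\ell_i$ on $\operatorname{aff}F_J$, for some $i\in J$ and $\kappa>0$. Applying the linear parts to $z$ gives $c_j^Tz=-\kappa c_i^Tz$, so $i\ne j$. By (4),

$$
z^T(Bx+b)\ \text{ is a nonzero multiple of }\ \ell_j(x)-\kappa\ell_i(x)\ \text{ on }\operatorname{aff}F_J.\tag{A2}
$$

By linear independence, (A2) determines the pair $\{i,j\}$. Thus exactly two constraints vary along $z$, and they vary in opposite directions.

The map $z\mapsto(c_k^Tz)_k$ is injective on $E$, and its image is spanned by its nonzero vectors of minimal support. If $J$ is such a support, then $E\cap L_J$ is one-dimensional. Each of these vectors therefore has exactly two nonzero entries, of opposite signs.

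Put $i\sim j$ if $i=j$ or if $\{i,j\}$ is such a support. Eliminating a common coordinate shows that $\sim$ is transitive. In each class choose a representative $r$, and rescale the other $\ell_i$ so that vectors $z_{ir}$ as in Item 1 exist. Setting $z_{rr}=0$ and $z_{ij}=z_{ir}-z_{jr}$ proves Item 1.

For each representative, choose a vector $e_r$ that raises $\ell_r$ by one and fixes the other constraints. Put $e_i=e_r+z_{ir}$. Every $x$ can be written as $x_0+\sum_i\ell_i(x)e_i$ with $x_0\in F_\emptyset$.

Let $i\sim j$ be distinct. Apply (A2), where now $\kappa=1$, to $J=\{i,j\}$ and to $J=\{i,j,k\}$ with $k\not\sim i$. Since $z_{ij}=e_i-e_j$, we obtain

$$
e_i^T(Bx_0+b)=e_j^T(Bx_0+b),\qquad e_i^TBe_i=e_j^TBe_j,\qquad e_i^TBe_k=e_j^TBe_k.
$$

For a class $C$ with representative $r$, the middle identity gives

$$
\Big(\sum_{i\in C}\ell_ie_i\Big)^TB\Big(\sum_{i\in C}\ell_ie_i\Big)
=e_r^TBe_r\Big(\sum_{i\in C}\ell_i\Big)^2-\sum_{\substack{i,j\in C\\ i<j}}(z_{ij}^TBz_{ij})\ell_i\ell_j.
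$$

Expanding $q_2$ now shows that $\tilde q_2$ depends only on $x_0$ and on the sums of the $\ell_i$ over the classes. These are invariant under $E$. ∎

We treat the two signs of $q_2$ separately. Let $\varepsilon=1$ and let $\lambda^*$ be the left endpoint of $I$. If $B\not\succeq0$, consider also $\varepsilon=-1$, with $\lambda^*$ the right endpoint. The right endpoint is then finite for (1) and for every face, because $B$ is not positive semidefinite on $L$.

**Claim.** *There is a family $\mathcal G_\varepsilon$ of at most $m$ admissible functions, whose multipliers satisfy $\varepsilon(\lambda-\lambda^*)\le0$, with the following property. For every affine function $\varphi$ and every $x\in P$ with $\varepsilon q_2(x)\le0$, there is $x'\in\Omega$ such that*

$$
q(x')+\varphi(x')\le\max_{g\in\mathcal G_\varepsilon}g(x)+\varphi(x).\tag{A3}
$$

The claim proves the theorem. Use $\mathcal G_1$ and $q_2\le0$ when $B\succeq0$, and use $\mathcal G_1\cup\mathcal G_{-1}$ otherwise. By (A3), every feasible point of (6) has objective value at least $p^*(a)$.

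We prove the claim by induction on $m$. It is unaffected by adding an affine function to $q$, so it can be applied to faces.

If $\lambda^*=0$, then $\varepsilon=1$ and $A\succeq0$, and we take $\mathcal G_1=\{q\}$ and $x'=x$. Otherwise, put

$$
g_0=q+\lambda^*q_2,\qquad E=\operatorname{Null}H(\lambda^*).
$$

The function $g_0$ is admissible, is affine along $E$, and equals $q$ wherever $q_2=0$. Assumption 1 gives $\varepsilon z^TBz>0$ for all nonzero $z\in E$.

*Case 1: $E\cap L$ contains some $z\neq0$.* Move from $x$ along whichever of $\pm z$ does not increase $g_0+\varphi$. The ray stays in $P$, and $\varepsilon q_2\to+\infty$ along it. It therefore contains a zero $x'$ of $q_2$, and (A3) holds with $\mathcal G_\varepsilon=\{g_0\}$. By Lemma A1, this case always applies when $m=1$.

*Case 2: $E\cap L=\{0\}$.* Apply Lemma A1. For a set $T$ containing one index from each class, let $\pi_T$ be the affine projection along $E$ onto $\operatorname{aff}F_T$. It maps $P$ onto $F_T$. For $i\in T$, the function $\ell_i\circ\pi_T$ is the sum $s_i$ of the $\ell_j$ with $j\sim i$. By (A1),

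$$
q_2\circ\pi_T=\tilde q_2.
$$

For $x\in P$, the set $(x+E)\cap P$ is a product of simplices, possibly degenerate, whose vertices are the points $\pi_T(x)$.

Fix one such set $T_0$, and write $\pi=\pi_{T_0}$. The face $F_{T_0}$ has fewer than $m$ constraints and inherits the properties used here. By induction it has a family $\mathcal G'$ of at most $m-1$ functions

$$
g=q+\lambda q_2-\sum_{\substack{i,k\in T_0\\ i<k}}\gamma_{ik}\ell_i\ell_k,
$$

each convex on $\operatorname{aff}F_{T_0}$. The semidefinite interval of the face contains $I$, so $\varepsilon(\lambda-\lambda^*)\le0$. Extend each such $g$ to $\mathbb R^n$ by

$$
\begin{aligned}
\hat g&=g_0+(g-g_0)\circ\pi\\
&=q+\lambda q_2-\sum_{i<j,\ i\sim j}(\lambda^*-\lambda)(z_{ij}^TBz_{ij})\ell_i\ell_j-\sum_{\substack{i,k\in T_0\\ i<k}}\gamma_{ik}s_is_k.
\end{aligned}
$$

This has the form (5), since $(\lambda^*-\lambda)z_{ij}^TBz_{ij}\ge0$. It is convex, because $g\circ\pi$ is convex and $g_0-g_0\circ\pi$ is affine. Set

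$$
\mathcal G_\varepsilon=\{g_0\}\cup\{\hat g:g\in\mathcal G'\}.
$$

Given $x$ and $\varphi$, choose a vertex $\pi_T(x)$ of $(x+E)\cap P$ such that

$$
(g_0+\varphi)(\pi_T(x))\le(g_0+\varphi)(x).\tag{A4}
$$

If $\varepsilon\tilde q_2(x)\ge0$, the segment from $x$ to $\pi_T(x)$ contains a zero $x'$ of $q_2$. Since $g_0+\varphi$ is affine on this segment, (A4) gives (A3).

If $\varepsilon\tilde q_2(x)<0$, put $y=\pi(x)$, so that $\varepsilon q_2(y)<0$. The map $\pi_T$ sends $F_{T_0}$ onto $F_T$ and preserves $q_2$ on $\operatorname{aff}F_{T_0}$. On that space, the function

$$
\psi=(q+\varphi)\circ\pi_T-q=(g_0+\varphi)\circ\pi_T-g_0
$$

is therefore affine. Apply the induction hypothesis to $y$ and $\psi$, and let $y'\in F_{T_0}\cap\Omega$ be the resulting point. Then $x'=\pi_T(y')$ lies in $\Omega$. Since $\pi_T(y)=\pi_T(x)$,

$$
\begin{aligned}
(q+\varphi)(x')=(q+\psi)(y')&\le\max_{g\in\mathcal G'}g(y)+\psi(y)\\
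&=\max_{g\in\mathcal G'}(g-g_0)(y)+(g_0+\varphi)(\pi_T(x))\\
&\le\max_{g\in\mathcal G'}\hat g(x)+\varphi(x),
\end{aligned}
$$

where the last inequality is (A4). This proves the claim and the theorem. ∎
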